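# Universality of Sparse Kernel ODEs and the Limits of Network Inference without a Norm Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive and pairwise-interaction ordinary differential equations (ODEs) are standard models for learning regulatory networks from time courses. We determine what such data can establish when the components are smooth but no bound on their norms is known. We first prove a universality theorem. On any strongly connected network, such as a directed ring, additive systems with self-regulation reproduce the trajectories of any bounded Lipschitz system on a finite time interval, to any accuracy, outside a set of initial states of arbitrarily small probability. No hidden variables or changes of coordinates are used. For general networks with unrestricted interactions, and for experiments that clamp some variables, we characterize exactly which systems can be reproduced.

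Under Gaussian measurement error, this has two consequences. With $p\ge3$ variables and no clamps, no uniformly valid test of a direct regulation, or of additivity, has power above its level at any alternative, even if the initial states are chosen adaptively. If each variable has at most $s\le p-2$ regulators, a direct regulation is testable if and only if $s$ variables can be clamped at once, at chosen levels. With unrestricted interactions, the results on networks persist under additive Brownian process noise.

**Key Words:** Averaging; Interventions; Ordinary differential equations; Regulatory network; Testability; Universal approximation.

## 1 Introduction

Time courses of gene expression, enzyme activity and neural signals are commonly described by a system of ODEs,
$$
\dot x(t)=F(x(t)),\qquad x(t)\in\mathbb R^p,\quad t\in[0,1], \tag{1}
$$
which is measured with independent errors,
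$$
y_i=x(t_i)+e_i,\qquad e_i\sim N(0,\sigma^2I_p),\quad \sigma>0,\quad i=1,\dots,n. \tag{2}
$$
For $k\ne j$, variable $k$ *regulates* variable $j$ if $F_j$ depends on $x_k$. The usual purpose of fitting (1) is to learn which regulations are present. The kernel ODE model of Dai and Li (2022) takes
$$
F_j(x)=\sum_kF_{jk}(x_k)+\sum_{k<l}F_{jkl}(x_k,x_l), \tag{3}
$$
with few nonzero components, each in a reproducing kernel Hilbert space (RKHS). Without the second sum, the model is additive.

Earlier work falls into three groups. The first develops procedures. Henderson and Michailidis (2014), Wu et al. (2014) and Chen et al. (2017) treated the additive model. Dai and Li (2022) added interactions, stated a coverage guarantee for trajectories over the whole RKHS, and left inference on a single component open. Dai and Li (2024) then proposed asymptotic bands for one component, under conditions that include a derivative bound. The second group studies recovery of $F$ over Hölder or Lipschitz balls of given radius (Schötz, 2026; Pan and Bölcskei, 2026). The third shows that networks, or orders of interaction, can be confused when the observed trajectories are not informative enough (Angulo et al., 2017; Calleja-Solanas et al., 2026). Distinct vector fields have distinct flows, so one expects richer experiments to remove such confusion; see Delabays et al. (2025). These works do not settle whether the experiments can *certify* a regulation or an interaction, with a guaranteed error probability, on the strength of model (3) alone.

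In this article, we answer this question. The answer rests on a property of the model. The additive ring
$$
\dot z_j=f_j(z_j)+g_j(z_{j-1}),\qquad j\in\mathbb Z/p\mathbb Z, \tag{4}
$$
with smooth $f_j,g_j$ of unrestricted norm, approximates the trajectories of every bounded Lipschitz system (1), in probability over any given law of initial states. More generally, a network can imitate a system exactly when it contains, for each regulation of the system, a path that the experiment does not block. It follows that perturbing initial states can certify ancestors, but neither parents nor interactions, if the error guarantee is to hold over the whole model. When each variable has at most $s\le p-2$ regulators, certifying a parent takes exactly $s$ simultaneous clamps.

Our results have relatives in three areas. First, Kolmogorov (1957) represented multivariate functions by two layers of univariate ones. Universality theorems for ODEs use hidden coordinates (Funahashi and Nakamura, 1993) or time-dependent controls (Li et al., 2023). System (4) has one layer, is autonomous, and lives in the observed coordinates. Second, Shah and Peters (2020) proved that conditional independence is untestable by hiding information in the fine digits of the conditioning variable, and we borrow that idea. Their argument alters the law of the covariates, so it does not apply when the experimenter sets that law. Here the experimenter sets every initial state, and the dynamics must write and read the hidden information. Third, the role of blocked paths in interventional designs is familiar for causal graphs (Wagner, 2001; Eberhardt, 2013; Kocaoglu et al., 2017). We show that the same limitation holds at every alternative in a fully observed ODE, at any time resolution.

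The proofs use several classical tools: the harmonic mean formula of one-dimensional homogenization (Piccinini, 1978), averaging for most initial states (Anosov, 1960), the rectification of a symmetric force by a ratchet (Magnasco, 1993), and periodic correctors (Bensoussan et al., 1978). We prove the versions that we need.

Section 2 gives an example and the setup. Section 3 states the universality theorem, and Section 4 its consequences for inference. Section 5 concludes with a discussion. The Appendix contains the proofs.

## 2 Networks and Experiments

### 2.1 Motivating example

Let $a(x)=\frac12\tanh x$ and $\Lambda\ge1$. Compare the two systems
$$
\dot x_1=0,\qquad \dot x_2=1,\qquad \dot x_3=a(x_1), \tag{5}
$$
$$
\dot z_1=0,\qquad \dot z_2=\frac1{1+a(z_1)\cos\Lambda z_2},\qquad \dot z_3=2\cos\Lambda z_2. \tag{6}
$$
The network of (5) is $1\to3$, while that of (6) is $1\to2\to3$. Along a solution of (6),
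$$
dt=(1+a\cos\Lambda z_2)\,dz_2,\qquad dz_3=(a+2\cos\Lambda z_2+a\cos2\Lambda z_2)\,dz_2 .
$$
Integrating from any common initial state gives
$$
z_1=x_1,\qquad |z_2-x_2|\le1/\Lambda,\qquad |z_3-x_3|\le5/\Lambda. \tag{7}
$$
The time that $z_2$ spends at each phase of $\Lambda z_2$ encodes $z_1$, and $z_3$ decodes it.

This example is special. The mediator never stops, receives no feedback, is never clamped, and uses an interaction term. The general theorem removes these restrictions.

### 2.2 Model classes

We write $|\cdot|$ for the maximum norm, and $\mathcal F$ for the set of bounded Lipschitz vector fields on $\mathbb R^p$, $p\ge2$. A *network* $G$ is a directed graph on $\{1,\dots,p\}$ without loops, with parent sets $\mathrm{pa}(j)$. Self-regulation is always allowed, as in (3), and is not counted as an edge. We use three classes:

- $\mathcal F(G)$ contains the $F\in\mathcal F$ for which each $F_j$ depends only on $x_j$ and $x_{\mathrm{pa}(j)}$.
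- $\mathcal F_2(G)$ contains those for which each $F_j$ is a sum of $C_c^\infty$ functions of at most two of these variables.
- $\mathcal F_1(G)$ contains those for which each $F_j$ is a sum of $C_c^\infty$ functions of one of these variables.

Smooth compactly supported functions belong to every Sobolev RKHS and its tensor products. Thus $\mathcal F_1(G)$ and $\mathcal F_2(G)$ lie in the kernel ODE model with a Matérn kernel of any order.

### 2.3 Experiments and imitation

An *experiment* is a pair $(I,\xi)$, where $\xi\in\mathbb R^p$ is the initial state and $I$ belongs to a given nonempty family $\mathcal I$ of subsets of $\{1,\dots,p\}$. The variables in $I$ are *clamped* at their initial values, and the others are *free*:
$$
\dot x_j=b_jF_j(x),\qquad b_j=1\{j\notin I\},\qquad x(0)=\xi. \tag{8}
$$
A knockout is a clamp at zero. Perturbations of the initial state alone correspond to $\mathcal I=\{\emptyset\}$.

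Let $x^F(t;I,\xi)$ solve (8). For a probability measure $\pi$ on $\mathcal I\times\mathbb R^p$, put
$$
d_\pi(F,\tilde F)=\int\min\Big\{1,\sup_{t\le1}\big|x^F(t;I,\xi)-x^{\tilde F}(t;I,\xi)\big|\Big\}\,d\pi .
$$
A class $\mathcal C\subset\mathcal F$ *imitates* $F$ if $\inf_{\tilde F\in\mathcal C}d_\pi(F,\tilde F)=0$ for every $\pi$.

All paths are directed and have distinct nodes. A path is *$I$-open* if none of its interior nodes is in $I$. We say that $G$ *carries* $F$ if, whenever $I\in\mathcal I$, $j\notin I$ and $k$ regulates $j$ in $F$, the network $G$ has an $I$-open path from $k$ to $j$. Without clamps, this says that the network of $F$ lies in the transitive closure of $G$.

## 3 Universality of Sparse Systems

**Theorem 1 (Characterization of imitation).** *Let $F\in\mathcal F$ and let $G$ be a network.*

*(a) If $G$ carries $F$, then $\mathcal F(G)$ imitates $F$.*

*(b) If $G$ carries $F$ and $\mathcal I=\{\emptyset\}$, then the additive class $\mathcal F_1(G)$ imitates $F$.*

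*(c) Suppose $G$ carries $F$ and, for each $I\in\mathcal I$, every free node that has parents has a free parent. Then the pairwise class $\mathcal F_2(G)$ imitates $F$.*

*(d) If $G$ does not carry $F$, then $\inf_{\tilde F\in\mathcal F(G)}d_\pi(F,\tilde F)>0$ for some $\pi$ supported on two experiments.*

Without clamps, a strongly connected network carries every field. Markov's inequality then gives the following.

**Corollary 1 (Universality of the additive ring).** *Let $F\in\mathcal F$, let $\pi$ be any probability measure on $\mathbb R^p$, and let $\delta>0$. There are $f_j,g_j\in C_c^\infty(\mathbb R)$ such that the solutions of (1) and (4) from a common initial state satisfy $\sup_{t\le1}|z(t)-x(t)|\le\delta$, except on a set of initial states of $\pi$-probability at most $\delta$.*

We make three remarks. First, the vector fields themselves do not converge, since a pointwise limit of additive ring fields is again one. Only the trajectories converge.

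Second, the proof has two mechanisms. A free variable relays information through a fast phase, as in (6). In addition, a sum of univariate inputs can encode the discretized values of all parents. An oscillating self-regulation term turns this sum into a harmonic mean, whose even part can be prescribed at every code value. This produces arbitrary interactions.

Third, "pairwise" cannot be replaced by "additive" in (c). Take $G=\{1\to3,\ 2\to3\}$, clamp variable 2, and let $F=(0,0,\tanh x_1\tanh x_2)$. In an additive system on $G$, scalar comparison shows that changing $\xi_2$ from $-1$ to $1$ moves the third coordinate in a direction that does not depend on $\xi_1$. Under $F$, the direction does depend on $\xi_1$.

The exceptional set in Corollary 1 is also unavoidable.

**Proposition 1.** *Let $p=3$ and $F_j(x)=\tanh x_{j+1}$, with indices modulo 3. For every system (4) with bounded Lipschitz components, some initial state in $[-2,2]^3$ has $\sup_{t\le1}|z(t)-x(t)|\ge0.01$.*

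## 4 Consequences for Inference

### 4.1 What can be tested

A *study* consists of $R$ experiments, each observed at $n$ times according to (2). The numbers $R$ and $n$ are arbitrary but finite. Each experiment and its observation times may be chosen at random and in the light of the previous experiments. The analyst knows all initial states and clamps. Let $P_F$ be the law of the data, and let $\mathrm{TV}$ denote total variation distance.

**Theorem 2 (The testable content of a network).**

*(a) If a class $\mathcal C$ imitates $F$, then $\inf_{\tilde F\in\mathcal C}\mathrm{TV}(P_F,P_{\tilde F})=0$ for every study. Hence every test $\varphi$ satisfies*
$$
E_F\,\varphi\le\sup_{\tilde F\in\mathcal C}E_{\tilde F}\,\varphi .
$$

*(b) For each $\alpha\in(0,1)$, there are nonadaptive studies and random sets of networks $\widehat{\mathcal G}_\nu$, $\nu\ge1$, with the following properties under every $F\in\mathcal F$. For each $\nu$, with probability at least $1-\alpha$, the set $\widehat{\mathcal G}_\nu$ contains all networks that carry $F$. With probability tending to one, it contains no other network.*

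Thus a network can be refuted by a uniformly valid procedure if and only if it does not carry the truth. Applying part (a) to a ring that omits a given edge yields the next result.

**Corollary 2.** *Let $p\ge3$ and $\mathcal I=\{\emptyset\}$, and fix any study. Suppose a test has level $\alpha$ over all smooth additive systems in which $k$ does not regulate $j$ and each variable has at most one regulator. Then its power is at most $\alpha$ at every $F\in\mathcal F$. In particular, this holds for every uniformly valid test of the absence of this regulation, and for every uniformly valid test of additivity.*

The corollary bears on the question of Dai and Li (2022) about individual components. If a confidence band for the centered component $F_{jk}$ has coverage $1-\alpha$ over the whole model, then it contains the zero function with probability at least $1-\alpha$ under every $F$. This is so even for a strong linear effect and independent initial coordinates. Since the corollary holds at each sample size, it also applies to uniformly asymptotically valid procedures. It does not exclude guarantees for a fixed $F$, or over a ball of known radius.

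### 4.2 Sparsity and simultaneous interventions

Fix $k\ne j$. Let $H_0(s)$ be the set of $F\in\mathcal F$ in which $k$ does not regulate $j$ and each variable has at most $s$ regulators.

**Theorem 3 (Sharp intervention threshold).** *Let $1\le s\le p-2$, and let $\mathcal I$ consist of all sets of at most $q$ variables.*

*(a) If $q<s$, then in any study, a test with level $\alpha$ over the smooth pairwise members of $H_0(s)$ has power at most $\alpha$ at every $F\in\mathcal F$.*

*(b) If $q\ge s$, there is a sequence of studies and tests with level $\alpha$ over all of $H_0(s)$, whose power tends to one at every $F\in\mathcal F$ in which $k$ regulates $j$.*

For example, if a gene may have three regulators and $p\ge5$, then all single and double knockouts together cannot certify any direct regulation without a further assumption. Part (b) uses clamps at chosen levels, not only at zero.

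### 4.3 The cost of a known derivative bound

A known derivative bound can restore testability. In the motivating example, its effect on the sample size is exactly quadratic.

**Proposition 2.** *Let $p=3$, $\mathcal I=\{\emptyset\}$ and $\Lambda\ge1$. Consider the null hypothesis that $|F|\le2$, that $F$ is $4\Lambda$-Lipschitz, and that 1 does not regulate 3. A test with level $0.05$ and power $0.95$ at (5) requires $nR\ge c\,\sigma^2\Lambda^2$. Such a test exists with $nR\le C(1+\sigma^2\Lambda^2)$. Here $c,C>0$ are absolute constants.*

### 4.4 Process noise

One might hope that noise in the dynamics erases the fast phases. Replace (8) by
$$
dx_j=b_j\{F_j(x)\,dt+\tau\,d\beta_j\},\qquad\tau>0, \tag{9}
$$
where the Brownian motions $\beta_j$ are independent across variables and experiments. In $d_\pi$, drive both systems by the same $\beta$ and average over it.

**Theorem 4 (Process noise).** *Under (9), Theorem 1(a), Theorem 1(d) and Theorem 2 hold. Theorem 3 holds if the level in its part (a) is required over all of $H_0(s)$. Moreover, suppose $\mathcal I=\{\emptyset\}$, $G$ carries $F$, and $F$ has the form (3) with bounded Lipschitz components. Then $\mathcal F_2(G)$ imitates $F$.*

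## 5 Conclusion and Discussion

We have shown that sparsity and additivity constrain a vector field far more than they constrain its trajectories. Without a norm bound, the testable content of a network is its pattern of open paths. This limit applies to every method. It includes those based on invariance across environments (Pfister et al., 2019), when the environments differ by initial states or clamps.

The imitating systems oscillate rapidly and have very large norms, and we do not propose them as biological mechanisms. They show that a uniform error guarantee for a direct regulation must come from simultaneous interventions, or from an assumption that excludes such systems. Smoothness and sparsity alone do not exclude them.

Several questions remain open. We give no rate at which the norms must grow in Corollary 1. We do not know whether additive systems remain universal under process noise, or under clamps on highly connected networks. Our construction also uses nonmonotone regulation, and it would be useful to characterize imitation when each regulation is an activation or a repression.

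## Appendix A: Proofs

### A.1 Proof of Theorem 1

We give the main proof in Section A.1.1 and four auxiliary lemmas in Section A.1.2. Write $\mathbb T=\mathbb R/\mathbb Z$.

A *system* is a family $V=(V^I)_{I\in\mathcal I}$ of fields in $\mathcal F$ with $V^I_j=0$ for $j\in I$. We drop the superscript. A field $F$ defines the system $V_j=b_jF_j$. The distance $d_\pi$ extends to systems and obeys the triangle inequality. It therefore suffices to reach the desired class through finitely many replacements, each of arbitrarily small cost. The parameters of each replacement are chosen after all earlier ones are fixed.

#### A.1.1 Main proof

**Step 1: Reduction to uniform initial states.** We show that it suffices to treat the uniform law $\mu$ on $\mathcal I\times Q$, for an arbitrary cube $Q$.

Given $\pi$ and $\delta>0$, let $h$ be uniform on $[-\delta,\delta]^p$ and independent of $(I,\xi)\sim\pi$. The law $\pi'$ of $(I,\xi+h)$ has a bounded density. Hence $d_{\pi'}\le\delta+Cd_\mu$ for some $Q$ and $C$. The translated field $\tilde F(\cdot+h)$ has solution $x^{\tilde F}(t;I,\xi+h)-h$. If $F$ is $L$-Lipschitz, it follows that
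$$
E_h\,d_\pi\{F,\tilde F(\cdot+h)\}\le d_{\pi'}(F,\tilde F)+(1+e^L)\delta .
$$
Some value of $h$ satisfies this bound, and all three classes are invariant under translation. This proves the reduction. From now on, $d=d_\mu$.

We use two elementary facts.

- **(E1)** Adding an arbitrarily small constant to a component makes its zero set Lebesgue null for every $I$ in which that variable is free. Indeed, a function has only countably many level sets of positive measure. The cost is small by Lemma 1(a).
- **(E2)** Under $\mu$, the probability that $\xi_m/\varepsilon\bmod1$ lies in $[0,\eta]$ tends to $\eta$ as $\varepsilon\to0$.

**Step 2: Relaying along paths.** For a path $\gamma$ of $G$ from $k$ to $j$, with interior nodes $m_1,\dots,m_r$ and $r\ge0$, define its *signal*
$$
u_\gamma=b_{m_1}\cdots b_{m_r}\,(1+\tanh x_k)/2\in[0,1].
$$
List the paths with $r\ge1$ as $\gamma_1,\dots,\gamma_M$, in order of nondecreasing length. A system has *level* $\ell$ if $V_j=b_j\Phi_j$ for each $j$, where $\Phi_j$ is a bounded Lipschitz function of $x_j$, $x_{\mathrm{pa}(j)}$ and the signals of those $\gamma_1,\dots,\gamma_\ell$ that end at $j$. The function $\Phi_j$ is the same for all $I$. Systems of level 0 come from fields in $\mathcal F(G)$.

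Suppose $G$ carries $F$. If $k$ regulates $j\notin I$, then the maximum of $u_\gamma$ over the paths from $k$ to $j$ equals $(1+\tanh x_k)/2$. On any bounded range, $x_k$ is a Lipschitz function of this maximum. Substitute these functions into $F_j$, and take $\Phi_j=0$ if $j$ is never free. This gives a system of level $M$ that agrees with the system of $F$ on any prescribed compact set.

It remains to pass from level $\ell$ to level $\ell-1$. Let $\gamma=\gamma_\ell$ end with the edge $m\to j$. Then $u_\gamma=b_mu$, where $u$ is the signal of $\gamma$ with its last node removed. That shorter path is a single edge or comes earlier in the list. So $\Phi_m$ may depend on $u$ at level $\ell-1$.

By uniform approximation with Bernstein polynomials in the argument $u_\gamma$, we may assume that
$$
\Phi_j=\Phi_{j0}+\sum_{i=1}^Nu_\gamma^i\,\Phi_{ji}=\Phi_{j0}+b_m\sum_{i=1}^Nu^i\,\Phi_{ji}, \tag{10}
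$$
where the $\Phi_{ji}$ are bounded Lipschitz functions of the other arguments. By (E1), we may assume that $\{\Phi_m=0\}$ is null whenever $m$ is free.

Fix $\eta\in(0,1)$ and $\kappa\in(0,1/2]$. Choose nonzero smooth functions $w_1,\dots,w_N$ on $\mathbb T$ with mean zero, with $|w_i|\le\kappa$, and with disjoint supports in $[0,\eta]$. Put
$$
\rho(u,\theta)=1+\sum_iu^iw_i(\theta),\qquad \psi_i=w_i\Big/\!\int w_i^2 .
$$
Then $|\rho-1|\le\kappa$, $\int\rho\,d\theta=1$ and $\int\psi_i\rho\,d\theta=u^i$. Replace $\Phi_m$ and $\Phi_j$ by
$$
\Phi_m^\varepsilon=\frac{\Phi_m}{\rho(u,x_m/\varepsilon)},\qquad
\Phi_j^\varepsilon=\Phi_{j0}+\sum_{i=1}^N\psi_i(x_m/\varepsilon)\,\Phi_{ji}. \tag{11}
$$
The new system has level $\ell-1$.

If $m$ is free, Lemma 2 applies with $v=\Phi_m$, and by (10) the averaged field is the old one. If $m$ is clamped, the old and new solutions coincide unless $\xi_m/\varepsilon\bmod1\in[0,\eta]$. By (E2), the upper limit of the cost as $\varepsilon\to0$ is at most $\eta$. Induction on $\ell$ proves (a).

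**Step 3: Removing interactions.** By Step 2, assume that $F\in\mathcal F(G)$. We convert one component $F_j$ at a time, changing the others only by small constants. If $j$ has no parents, there is nothing to do. Otherwise, write $P=\mathrm{pa}(j)$ and $y=x_j$. By (E1), assume that $\{F_m=0\}$ is null for each $m\in P$.

Let $L$ and $K$ be as in Lemma 1 for this $F$, and fix $\delta>0$. Split $\mathbb R$ into finitely many intervals and choose a point in each. Write $[x_k]$ for the chosen point of the interval containing $x_k$. Take the partition so that
$$
|F_j(y,[x_P])-F_j(y,x_P)|\le\delta\quad\text{on }K .
$$

For (b), let $\eta=1$ and $P_m=\{m\}$. For (c), let $\eta\in(0,1)$ and $P_m=P$. Assign distinct powers of three, $\alpha(m,k,c)\in\{1,3,9,\dots\}$, to the triples with $m\in P$, $k\in P_m$ and $c$ a chosen point. Let $w$ equal $1$ on $[0,\eta/2)$, $-1$ on $[\eta/2,\eta)$, and $0$ elsewhere on $\mathbb T$. For $\theta\in\mathbb T^P$, define
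$$
a_m(x)=\sum_{k\in P_m}\alpha(m,k,[x_k]),\qquad S=\sum_{m\in P}b_mw(\theta_m)a_m(x),
$$
and let $P^*=\{m\in P:b_mw(\theta_m)\ne0\}$.

Expansions in base three with digits $-1,0,1$ are unique. So $S=0$ only if $P^*$ is empty. Otherwise, $|S|$ determines $P^*$ and the values $[x_k]$ for $k\in\bigcup_{m\in P^*}P_m$. This union is $P$ in both cases, because $P^*=P$ in case (b). For the finitely many positive values of $|S|$, we may therefore define
$$
\Gamma_{|S|}(y)=\big\{1-(1-1/\eta)^{\#P^*}\big\}\,F_j(y,[x_P]).
$$
Let $A$, $f$ and $H$ be given by Lemma 3 for these functions. For uniform $\theta$, the law of $S$ is symmetric. Hence, when $j$ is free,
$$
\int H(y,AS)\,d\theta
=F_j(y,[x_P])\int\Big\{1-\prod_{m\in P}\Big(1-\frac{1\{m\in P^*\}}\eta\Big)\Big\}d\theta
=F_j(y,[x_P]). \tag{12}
$$
The last equality holds because the factors are independent, and the factor of a free parent has mean zero.

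We now make three replacements.

*(i) Smoothing.* Approximate $w$ and the step functions $\alpha(m,k,[\cdot])$ almost everywhere by uniformly bounded Lipschitz functions, keeping $w$ zero outside $[0,\eta]$. Call the resulting functions $w^\nu$ and $a_m^\nu$. Replace $F_j$ by
$$
\int H\Big(y,\,A\sum_{m\in P}b_mw^\nu(\theta_m)a_m^\nu(x)\Big)d\theta . \tag{13}
$$
By (12), this converges boundedly and almost everywhere to $F_j(y,[x_P])$ when $j$ is free. Since $j\notin P$, its derivative in $y$ is bounded by the Lipschitz constant of $H$. The divergence of the system is thus bounded uniformly in $\nu$. By Lemma 1(c), the upper limit of the cost is at most $e^L\delta$. Fix a large $\nu$.

*(ii) Using the parents as clocks.* For each $m\in P$ in turn, replace $b_mw^\nu(\theta_m)$ in (13) by $w^\nu(x_m/\varepsilon_m)$, and drop the integral over $\theta_m$. If $m$ is free, Lemma 2 applies with $\rho=1$ and $v=F_m$. If $m$ is clamped, the solutions coincide outside the event in (E2). So the limiting cost as $\varepsilon_m\to0$ is zero in case (b), and at most $\eta$ in case (c). After all these replacements, the $j$th component is $H(y,r(x))$, where
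$$
r(x)=A\sum_{m\in P}w^\nu(x_m/\varepsilon_m)\,a_m^\nu(x).
$$
The function $r$ does not depend on $I$. It is additive in case (b) and pairwise in case (c).

*(iii) Realizing the harmonic mean.* By Lemma 4, we may replace $H(y,r(x))$ by $f(y,y/\varepsilon)+r(x)$, at a cost tending to zero.

Since $L$ was fixed before $\delta$ and $\eta$, the total cost is arbitrarily small. After treating every $j$, approximate each univariate or bivariate component locally uniformly by a $C_c^\infty$ function. Lemma 1(a) completes the proof of (b) and (c).

**Step 4: Necessity.** Let $j\notin I$, and let $D$ consist of $j$ and all nodes with an $I$-open path to $j$ in $G$. Every parent of a free node of $D$ lies in $D$, and clamped variables are constant. Under any field in $\mathcal F(G)$, the coordinates $x_D$ therefore solve a closed system. This proves:

> **(B)** If $G$ has no $I$-open path from $k$ to $j$, then under any field in $\mathcal F(G)$, the trajectory $x_j(\cdot)$ does not depend on $\xi_k$.

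If $G$ does not carry $F$, there is such a triple $(I,k,j)$ in which $k$ regulates $j$. Choose $\xi,\xi'$ that differ only in coordinate $k$ and have $F_j(\xi)\ne F_j(\xi')$. For small $t>0$, the gap $\Delta=|x_j^F(t;I,\xi)-x_j^F(t;I,\xi')|$ is positive. Let $\pi$ be uniform on these two experiments. By (B), $d_\pi(F,\tilde F)\ge\min(1,\Delta)/2$ for all $\tilde F\in\mathcal F(G)$. This proves (d). $\square$

#### A.1.2 Auxiliary lemmas for Theorem 1

**Lemma 1 (Stability).** *Let $V$ be an $L$-Lipschitz system with solution $x$. Let $K$ be a compact set containing all points within distance 1 of its trajectories from $Q$.*

*(a) Every continuous path $z$ satisfies*
$$
\sup_{t\le1}|z-x|\le e^L\sup_{t\le1}\Big|z(t)-\xi-\int_0^tV(z)\Big| . \tag{14}
$$
*If systems $W^\nu$ converge to $V$ locally uniformly, then $d(V,W^\nu)\to0$.*

*(b) Let $W\in\mathcal F$. Suppose $\rho$ is Lipschitz, $1/2\le\rho\le2$, and $|\mathrm{div}(\rho W)|\le C_0$ almost everywhere. If $\xi$ is uniform on $Q$, the solution of $W$ has density at most $4e^{2C_0}/\mathrm{vol}(Q)$ at each $t\le1$.*

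*(c) Suppose $W^\nu$ and $\mathrm{div}\,W^\nu$ are bounded uniformly in $\nu$, and $\limsup_\nu|W^\nu-V|\le\delta$ almost everywhere on $K$. Then $\limsup_\nu d(V,W^\nu)\le e^L\delta$.*

**Proof.** Inequality (14) is Gronwall's lemma. Apply it to the solution $z$ of $W^\nu$, up to the first time that $|z-x|=1$. This gives
$$
d(V,W^\nu)\le e^L\,E\int_0^1|W^\nu-V|(z(t))\,1_K(z(t))\,dt, \tag{15}
$$
which proves (a).

For smooth $W$ and $\rho$, Liouville's formula gives the Jacobian determinant of the flow as
$$
\frac{\rho(\xi)}{\rho(z(t))}\exp\int_0^t\frac{\mathrm{div}(\rho W)}{\rho}(z)\ \ge\ \tfrac14e^{-2C_0},
$$
and (b) follows. In general, mollify $W$ and $\log\rho$. The bound $2C_0$ on $|\mathrm{div}\,W+W\cdot\nabla\log\rho|$ is preserved up to $o(1)$, because $W$ is Lipschitz and $\nabla\log\rho$ is bounded. The flows converge, and the density bound passes to the limit.

For (c), use (b) with $\rho=1$ to bound (15) by $e^L\{\delta+C\int_K(|W^\nu-V|-\delta)_+\}$. The integral tends to zero by dominated convergence. $\square$

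The next lemma allows the fast phase to stop and reverse, as it does under feedback.

**Lemma 2 (Averaging).** *Fix $m$. Let $B:\mathbb R^p\times\mathbb T\to\mathbb R^p$ and $\rho:\mathbb R^p\times\mathbb T\to[1/2,2]$ be bounded and Lipschitz, with $\int\rho\,d\theta=1$. Suppose that $\rho B_m=v(x)$ does not depend on $\theta$, and that $\{v=0\}$ is null. Put $\bar B=\int B\rho\,d\theta$. Let $z$ and $x$ solve $\dot z=B(z,z_m/\varepsilon)$ and $\dot x=\bar B(x)$, from a common initial state that is uniform on $Q$. Then $E\sup_{t\le1}|z-x|\to0$ as $\varepsilon\to0$.*

**Proof.** The function $U(x,\theta)=\int_0^\theta(B-\bar B)\rho\,d\theta'$ is periodic in $\theta$, bounded and Lipschitz. It is continuously differentiable in $\theta$, with $B_m\,\partial_\theta U=v\,(B-\bar B)$. Hence, for fixed $\delta>0$ and almost every $t$,
$$
\frac d{dt}\Big\{\frac{\varepsilon\,v(z)}{v(z)^2+\delta^2}\,U(z,z_m/\varepsilon)\Big\}
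=\frac{v(z)^2}{v(z)^2+\delta^2}\,(B-\bar B)+O_\delta(\varepsilon).
$$
Integrating gives
$$
\sup_{t\le1}\Big|\int_0^t(B-\bar B)\Big|\le O_\delta(\varepsilon)+C\int_0^1\frac{\delta^2\,dt}{v(z(t))^2+\delta^2}. \tag{16}
$$

The field $(\rho B)(x,x_m/\varepsilon)$ has $m$th component $v(x)$, and derivatives in the other coordinates do not act on the fast argument. Its divergence is therefore bounded uniformly in $\varepsilon$. By Lemma 1(b), the last term of (16) has expectation at most $C'\int_{K'}\delta^2/(v^2+\delta^2)\,dx$, where $C'$ and the compact set $K'$ do not depend on $\varepsilon$ or $\delta$. This tends to zero with $\delta$, since $\{v=0\}$ is null. Let $\varepsilon\to0$, then $\delta\to0$, and apply (14). $\square$

For a continuous function $g$ on $\mathbb T$, let $\mathsf h[g]=(\int1/g)^{-1}$ if $g$ has no zero, and $\mathsf h[g]=0$ otherwise.

**Lemma 3 (Prescribing a harmonic mean).** *Let $\mathcal S$ be a finite set of positive integers, and let $\Gamma_r$, $r\in\mathcal S$, be bounded Lipschitz functions on $\mathbb R$. There are $A>0$ and a bounded Lipschitz function $f$ on $\mathbb R\times\mathbb T$ such that $H(y,r)=\mathsf h[f(y,\cdot)+r]$ is Lipschitz on $\mathbb R^2$, $H(y,0)=0$, and*
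$$
H(y,Ar)+H(y,-Ar)=2\Gamma_r(y),\qquad r\in\mathcal S .
$$

**Proof.** Let $f_0$ be $\sin2\pi\theta$ truncated to $[-\frac12,\frac12]$. It equals $\pm\frac12$ on arcs $J_\pm$ of length $\frac13$. Put $\chi=(\frac14-|f_0|)_+$. For a vector $c$ indexed by $r\in\mathcal S\cup(-\mathcal S)$, define
$$
f_c=f_0+\sum_r\frac{c_r\,\chi}{(f_0+r)^2},\qquad \Theta_r(c)=\mathsf h[f_c+r].
$$
For small $c$, the function $f_c$ takes values in $[-\frac12,\frac12]$ and equals $\pm\frac12$ on $J_\pm$. The map $\Theta$ is then smooth, with
$$
\frac{\partial\Theta_r}{\partial c_{r'}}(0)=\Theta_r(0)^2\int\frac{\chi\,d\theta}{(f_0+r)^2(f_0+r')^2}.
$$
This is a positive diagonal matrix times a Gram matrix. It is invertible, because the rational functions $(\zeta+r)^{-2}$ are linearly independent on $|\zeta|<\frac14$.

By the inverse function theorem, for large $A$ there is a small Lipschitz function $c(y)$ with
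$$
\Theta_r(c(y))=\Theta_r(0)+\Gamma_{|r|}(y)/A\quad\text{for all }r .
$$
Set $f(y,\cdot)=Af_{c(y)}$. By homogeneity, $H(y,Ar)=A\Theta_r(0)+\Gamma_{|r|}(y)$. Since $f_0(\theta+\frac12)=-f_0(\theta)$, we have $\Theta_{-r}(0)=-\Theta_r(0)$, which gives the stated identity. Also $H(y,0)=0$, because $f(y,\cdot)$ changes sign.

All the functions $f(y,\cdot)+r$, $r\in\mathbb R$, lie in the convex set of continuous $g$ that are minimal throughout $J_-$ and maximal throughout $J_+$. For a positive $g$ in this set, $0<\mathsf h[g]\le3\min g$. The derivative of $\mathsf h$ at $g$ in a direction $\phi$ satisfies
$$
\Big|\mathsf h[g]^2\!\int\phi\,g^{-2}\Big|\le\|\phi\|_\infty\frac{\mathsf h[g]}{\min g}\le3\|\phi\|_\infty .
$$
The case of negative $g$ is symmetric, and $\mathsf h$ vanishes in the remaining case. Thus $\mathsf h$ is continuous and 3-Lipschitz along every segment in this set, and $H$ is Lipschitz. $\square$

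**Lemma 4 (Homogenizing one coordinate).** *Let $f$ and $H$ be as in Lemma 3, and let $r(x)$ be bounded and Lipschitz. Suppose $V\in\mathcal F$ has $V_j(x)=H(x_j,r(x))$. Replacing $V_j$ by $f(x_j,x_j/\varepsilon)+r(x)$ changes the solution on $[0,1]$ by $O(\sqrt\varepsilon)$, uniformly in the initial state.*

**Proof.** For a Lipschitz function $g$ on $\mathbb T$, every solution of $\dot\zeta=g(\zeta/\varepsilon)$ satisfies $|\zeta(t)-\zeta(0)-t\,\mathsf h[g]|\le\varepsilon$. Indeed, if $g$ has a zero, $\zeta$ is trapped in an interval of length $\varepsilon$. Otherwise, it travels the distance $\varepsilon$ in time $\varepsilon/|\mathsf h[g]|$.

Let $z$ be the new solution. Its speed is bounded uniformly in $\varepsilon$. Fix $t$, and put $g=f(z_j(t),\cdot)+r(z(t))$. On $[t,t+\Delta]$, we have $|\dot z_j-g(z_j/\varepsilon)|\le C\Delta$. Scalar comparison gives
$$
\Delta\,\mathsf h[g-C\Delta]-\varepsilon\le z_j(t+\Delta)-z_j(t)\le\Delta\,\mathsf h[g+C\Delta]+\varepsilon .
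$$
Since $H$ is Lipschitz, this increment equals $\int_t^{t+\Delta}V_j(z)+O(\Delta^2+\varepsilon)$. Sum over intervals of length $\Delta=\sqrt\varepsilon$, and apply (14). $\square$

### A.2 Proof of Proposition 1

Suppose the error is below $0.01$ for all initial states in $[-2,2]^3$, and let $J=[0.9,1.1]$. Fix $j$ and $y\in J$. Start from
$$
\xi_{j-1}=1,\qquad \xi_j=y\mp0.02,\qquad \xi_{j+1}=\pm1 .
$$
By time $0.05$, the coordinate $x_j$ has moved in the direction $\pm$ by at least $0.05\tanh0.95>0.036$. So $z_j$ crosses $y$ in that direction, while $z_{j-1}$ stays in $J$.

Let $\zeta_j^+$ maximize $g_j$ on $J$, and let $\zeta_j^-$ minimize it. Evaluating $\dot z_j$ when $z_j$ first reaches $y$ shows that
$$
f_j(y)+g_j(\zeta_j^-)\le0\le f_j(y)+g_j(\zeta_j^+)\qquad\text{for all }y\in J .
$$
Substitute $z_{j-1}=\zeta_j^-+\lambda_j(\zeta_j^+-\zeta_j^-)$ into the right side of (4). This gives a continuous map of $\lambda\in[0,1]^3$ whose $j$th component is nonpositive on the face $\lambda_j=0$ and nonnegative on the face $\lambda_j=1$. By the Poincaré–Miranda theorem (Kulpa, 1997), any such map has a zero.

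Hence (4) has an equilibrium in $J^3$. From that state, every coordinate of $x$ increases at speed at least $\tanh0.9$, a contradiction. $\square$

### A.3 Proof of Theorem 2

(a) Let $\pi$ be the average, over the $R$ experiments, of the law of $(I,\xi)$ under $P_F$. Given an experiment and its observation times, the total variation distance between its data under $F$ and under $\tilde F$ is at most
$$
\min\big\{1,\ \sigma^{-1}\sqrt{np}\,\sup_t|x^F-x^{\tilde F}|\big\}.
$$
Couple the two studies maximally, one experiment at a time, making the same design choices while their histories agree. Summing the probabilities of a first disagreement gives
$$
\mathrm{TV}(P_F,P_{\tilde F})\le R\max(1,\sqrt{np}/\sigma)\,d_\pi(F,\tilde F). \tag{17}
$$
The measure $\pi$ does not depend on $\tilde F$, so the infimum over $\mathcal C$ is zero.

(b) Consider the triples $(I,k,j)$ with $I\in\mathcal I$, $j\notin I$ and $k\ne j$. Let $T\ge1$ bound their number. A *probe* of a triple is a time $t$ together with two initial states that differ only in coordinate $k$. Running both experiments under $I$ gives independent measurements $y,y'$ of variable $j$ at time $t$. Call the triple *responsive* if $P_F(y>y')\ne\frac12$ for some probe. By continuity, that probe can be taken to be rational. We need two facts.

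First, if $k$ regulates $j$, the triple is responsive, by the last paragraph of Step 4.

Second, if the triple is responsive and $G$ carries $F$, then $G$ has an $I$-open path from $k$ to $j$. Indeed, by (B), the network of $F$ has such a path. Each of its edges ends at a free node, and so can be replaced by an $I$-open path of $G$. The resulting walk contains an $I$-open path.

At stage $\nu$, run each of the first $\nu$ rational probes of each triple $\nu$ times. Flag the triple if, for one of these probes, the sum of the signs of $y-y'$ exceeds $\{2\nu\log(2\nu T/\alpha)\}^{1/2}$ in absolute value. Let $\widehat{\mathcal G}_\nu$ be the set of networks that have an $I$-open path from $k$ to $j$ for every flagged triple.

By Hoeffding's inequality and a union bound, only responsive triples are flagged, with probability at least $1-\alpha$. The second fact then gives the coverage. By the law of large numbers, all responsive triples are flagged with probability tending to one. The first fact then excludes every network that does not carry $F$. $\square$

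### A.4 Proof of Theorem 3

(a) Label the nodes modulo $p$ so that $k=0$ and $j=p-1$. Let $G$ have an edge from each $i$ to each of $i+1,\dots,i+s$. Every node has $s$ parents. The edge $k\to j$ is absent because $s\le p-2$. Hence $\mathcal F_2(G)\subset H_0(s)$.

If fewer than $s$ nodes are clamped, any $s$ consecutive nodes include a free one. So every node has a free parent. Also, from any node we can step forward through free nodes until a given target is within one step. Thus $G$ carries every $F$, and Theorems 1(c) and 2(a) apply.

(b) Reject when $\widehat{\mathcal G}_\nu$ contains no network that lacks $k\to j$ and has all in-degrees at most $s$. The network of $F$ carries $F$, so the level is at most $\alpha$.

Now suppose that $k$ regulates $j$, and let $G$ be any such network. The set $I=\mathrm{pa}(j)$ belongs to $\mathcal I$ and blocks every path of $G$ from $k$ to $j$. So $G$ does not carry $F$, and Theorem 2(b) shows that the power tends to one. $\square$

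### A.5 Proof of Proposition 2

System (6) satisfies the null hypothesis. By (7) and the chain rule, the Kullback–Leibler divergence between the laws of any study under (5) and (6) is at most $13nR/(\sigma\Lambda)^2$. Pinsker's inequality gives the lower bound.

For the upper bound, take two initial states that differ only in $\xi_1$, with $a(\xi_1)=\pm\frac14$. Observe the third coordinate at $t=1/(32\Lambda)$. Under (5), its two means differ by $t/2$. Under the null hypothesis, coordinates 2 and 3 of the two solutions differ by at most $4t'$ at time $t'$. The two means therefore differ by at most $8\Lambda t^2=t/4$. Comparing sample means over $O(1+\sigma^2/t^2)$ replicates separates the two cases. $\square$

### A.6 Proof of Theorem 4

The noise is additive, so (14) holds pathwise once the noise term is subtracted on its right side. Locally uniform convergence of the drifts still implies convergence in $d$, by the same stopping argument and dominated convergence. Step 1 is unchanged.

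**Relaying.** In Step 2, mollify the $\Phi_{ji}$ so that they have bounded derivatives of all orders. Keep $\Phi_j^\varepsilon$ from (11), but now take
$$
\Phi_m^\varepsilon=\Phi_m+\frac{\tau^2}{2\varepsilon}\,(\partial_\theta\log\rho)(u,x_m/\varepsilon). \tag{18}
$$
The case of clamped $m$ is as before. Suppose $m$ is free. Let $z$ be the new solution, evaluate functions of $\theta$ at $z_m/\varepsilon$, and write
$$
\mathcal L=\frac{\tau^2}{2\rho}\,\partial_\theta(\rho\,\partial_\theta).
$$
Below, $O(\varepsilon)$ denotes a process whose supremum on $[0,1]$ has expectation $O(\varepsilon)$, for fixed $\kappa$ and $\eta$.

Define a periodic function $U_1(u,\theta)$ by $1+\partial_\theta U_1=\rho^{-1}/\int\rho^{-1}d\theta$ and $U_1(u,0)=0$. Then
$$
|\partial_\theta U_1|\le4\kappa,\qquad \mathcal LU_1=-\tfrac12\tau^2\,\partial_\theta\log\rho .
$$
The signal $u$ is a smooth function of one coordinate other than $m$, and the drift of that coordinate is bounded uniformly in $\varepsilon$. Itô's formula for $z_m+\varepsilon U_1$ therefore cancels the singular drift in (18), and gives
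$$
z_m(t)-\xi_m=\int_0^t(1+\partial_\theta U_1)(\Phi_m\,dt'+\tau\,d\beta_m)+O(\varepsilon). \tag{19}
$$

Next let $\Psi(x,\theta)=\sum_{i\ge1}\{\psi_i(\theta)-u^i\}\Phi_{ji}$, which is the change made to $\Phi_j$. Since $\int\Psi\rho\,d\theta=0$, the equation $\mathcal LU_2=\Psi$ has a bounded periodic solution with bounded derivatives. It is given by $U_2(x,0)=0$ and
$$
\partial_\theta U_2=\frac2{\tau^2\rho}\Big\{\int_0^\theta\Psi\rho\,d\theta'+c(x)\Big\},
$$
where $c(x)$ makes the right side integrate to zero. Itô's formula for $\varepsilon^2U_2$ gives
$$
\int_0^t\Psi(z,z_m/\varepsilon)\,dt'=O(\varepsilon). \tag{20}
$$

By (19), (20), Doob's inequality and (14), we have $E\sup_t|z-x|\le C\kappa+O(\varepsilon)$. The constant $C$ depends only on $\tau$ and on the system before the replacement, which was fixed before $\kappa$ and $\eta$. Including the clamped case, the limiting cost is at most $C\kappa+\eta$. This proves Theorem 1(a) under (9).

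**Pairwise systems.** Suppose $\mathcal I=\{\emptyset\}$ and $F$ has the form (3). Start Step 2 with one path for each regulation, so that each $\Phi_j$ is a sum of functions of at most two arguments. In (10), each $\Phi_{ji}$ with $i\ge1$ is then a sum of functions of at most one argument, and mollification preserves this. So $\Phi_j^\varepsilon$ and (18) are again sums of functions of at most two arguments. The final system is pairwise, and smoothing and truncating its components places it in $\mathcal F_2(G)$.

**Inference.** Property (B) holds pathwise, and (17) holds after conditioning on the Brownian motions. Consider a probe with initial states $\xi,\xi'$, and let $\mathsf N$ be the standard normal distribution function. Itô's formula and $\mathsf N''(0)=0$ give
$$
P_F(y>y')=E\,\mathsf N\Big\{\frac{x_j(t)-x_j'(t)}{\sqrt2\,\sigma}\Big\}
=\frac12+\frac{t\,\{F_j(\xi)-F_j(\xi')\}}{2\sqrt\pi\,\sigma}+o(t).
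$$
Every regulation therefore gives a responsive triple, and the two laws of $x_j(t)$ differ for small $t$. In Step 4, the lower bound becomes $E\min(1,\Delta)/2>0$. The proofs of Theorems 2 and 3 now apply, with Theorem 1(a) in place of Theorem 1(c). $\square$
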